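\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\title{\LARGE \bf
A Short Projection Proof of Convergence\\
in Range-Only Swarm Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider Barel's range-only dispersion rule, in which planar agents with visibility radius $V$ measure exact distances and jump synchronously in independent uniform directions. Barel proved that the distance between two mutually visible agents tends to $V$ almost surely. We give a shorter proof. Projection onto the line through the agents shows that each round multiplies the gap to $V$ by at most a random factor of mean one, so the expected square root of the gap decays geometrically. No squared-distance drift lemma, tail estimate, or Borel--Cantelli argument is needed. A separate short calculation recovers Barel's hitting-time bound, with the same constant and without a stopped process. With one additional averaging step, the projection proof applies to every initially connected swarm of $n\ge2$ agents. Such a swarm converges almost surely to an absorbing configuration, which answers a question left open by Barel. For $0<\varepsilon\le V$, the expected time until every agent has a neighbor at distance at least $V-\varepsilon$ is $O(\log(nV/\varepsilon))$.
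\end{abstract}

\section{Introduction}
An agent that senses only distances cannot steer, but it can choose how far to move. In the rule of Barel \cite{barel}, each agent computes its \emph{margin}, the visibility radius $V$ minus the distance to its farthest visible neighbor. It then jumps half that margin in a uniformly random direction. The triangle inequality shows that no neighbor is ever lost. The substantive question is whether these blind jumps use up the margin.

The main theorem of \cite{barel} (Theorem~4 there) answers this for two agents: from any initial distance in $[0,V]$, their distance converges to $V$ almost surely. A companion result (Theorem~5 there) bounds the expected time to come within $\varepsilon$ of $V$. Both proofs start from an additive drift identity for the squared distance. We work instead with the margin. Since the jumps are proportional to it, the margin obeys a multiplicative inequality that can be iterated directly.

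This paper contributes the following.
\begin{itemize}
\item We prove two-agent convergence from one linear inequality. The proof covers every initial distance in $[0,V]$ and also gives a geometric rate (Theorem~\ref{thm:main}).
\item We obtain the two-agent hitting-time bound of \cite{barel}, with its exact constant, without stopping the process (Theorem~\ref{thm:hit}).
\item We extend the convergence proof to every initially connected swarm, with an explicit rate and a logarithmic hitting-time bound (Section~\ref{sec:general}).
\end{itemize}

The simplified proofs are complete at the end of Section~\ref{sec:two}. Section~\ref{sec:general} is an extension on which they do not depend. All statements concern the exact, synchronous model of Section~\ref{sec:model}, and no result of the cited papers is assumed.

\section{Related Work}
The model, the rule, and the edge-preservation argument are due to Barel \cite{barel}, whose proof of two-agent convergence is the only earlier one known to us. That proof computes the conditional drift of the squared distance and telescopes it. It then uses Markov's inequality and the Borel--Cantelli lemma at each of countably many thresholds. Larger swarms are studied there by simulation, and their convergence is posed as an open problem.

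Our method is adapted from the analysis of Muller's walk on spheres \cite{muller}, in which one particle makes isotropic jumps scaled by its distance to the boundary of a fixed domain. Muller introduced the comparison with a tangent half-space, and Motoo \cite{motoo} used it to prove a logarithmic hitting-time bound in convex domains. The closest argument to ours is that of Kyprianou, Osojnik, and Shardlow \cite[Sec.~2]{kos}, who combine this comparison with a contraction of the square root of the distance. Binder and Braverman \cite[Claim~12 of the arXiv version]{bb} count the large jumps of the walk through orthogonality of martingale increments, the device used in Theorem~\ref{thm:hit}.

These devices are therefore not new. What we add is their application to range-only dispersion and, for larger swarms, the treatment of a boundary set by other moving agents.

\section{Model and Motion Rule}\label{sec:model}
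Fix $V>0$ and $n\ge2$. Agent $i$ has position $p_i(t)\in\mathbb R^2$ at round $t=0,1,\ldots$. Two distinct agents are \emph{neighbors} when their distance is at most $V$. These pairs form the edge set $E(t)$ of the visibility graph $G(t)$. The initial positions are deterministic, and $G(0)$ is connected.

Write $d_i^{\max}(t)$ for the distance from agent $i$ to its farthest neighbor, and define its margin by
\[
m_i(t)=V-d_i^{\max}(t)\in[0,V].
\]
All agents move simultaneously according to
\begin{equation}
p_i(t+1)=p_i(t)+\tfrac12m_i(t)U_i(t),\label{eq:update}
\end{equation}
where the vectors $U_i(t)$ are independent and uniform on the unit circle. The directions drawn before round $t$ generate a $\sigma$-field $\mathcal F_t$, which determines the positions at round $t$. A configuration is \emph{absorbing} if all its margins vanish.

\section{Safety Guarantee}
We include Barel's safety argument for completeness. By induction, it also shows that each agent always has a neighbor, so the rule is well defined.

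\begin{theorem}[Edge preservation \cite{barel}]\label{thm:edge}
Neighbors at round $t$ are neighbors at round $t+1$. In particular, $G(t)$ is always connected.
\end{theorem}
\begin{proof}
Two neighbors at distance $d$ both have margin at most $V-d$. Each moves at most $(V-d)/2$, so their new distance is at most $V$.
\end{proof}

\section{Two-Agent Stochastic Stretching}\label{sec:two}
In this section $n=2$. Put $X_t=p_2(t)-p_1(t)$ and $D_t=\|X_t\|$. The agents share the margin $m_t=V-D_t\ge0$, and
\begin{equation}
X_{t+1}=X_t+\tfrac12m_t\bigl(U_2(t)-U_1(t)\bigr).\label{eq:relative}
\end{equation}

\begin{theorem}[Almost-sure convergence]\label{thm:main}
Let $n=2$ and $D_0\in[0,V]$. Then $D_t\to V$ almost surely. Moreover, $\E\sqrt{m_t}\le\rho^t\sqrt{m_0}$ for an absolute constant $\rho<1$.
\end{theorem}
\begin{proof}
Let $e_t=X_t/D_t$, or $e_t=(1,0)$ if $D_t=0$. Substituting \eqref{eq:relative} into $D_{t+1}\ge\langle e_t,X_{t+1}\rangle$ gives
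\begin{equation}
m_{t+1}\le m_tW_t,\quad
W_t=1-\tfrac12\langle e_t,U_2(t)-U_1(t)\rangle.\label{eq:key}
\end{equation}
By rotation invariance, the law of $W_t$ given $\mathcal F_t$ is that of one fixed, nonconstant variable $W\ge0$ with mean $1$. The constant $\rho=\E\sqrt W$ satisfies $\rho^2=1-\operatorname{Var}\sqrt W<1$, and \eqref{eq:key} gives $\E\sqrt{m_{t+1}}\le\rho\,\E\sqrt{m_t}$. This proves the rate. Hence the nonnegative series $\sum_t\sqrt{m_t}$ has finite mean. It is therefore finite almost surely, and its terms tend to zero.
\end{proof}

For $\varepsilon>0$, let $\tau_\varepsilon$ be the first round with $D_t\ge V-\varepsilon$. Every earlier round has $m_t>\varepsilon$, so $\sqrt\varepsilon\,\tau_\varepsilon\le\sum_t\sqrt{m_t}$. The proof above thus already shows that $\E\tau_\varepsilon<\infty$. Counting with squares in place of square roots gives the particular bound stated in \cite{barel}.

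\begin{theorem}[Near-boundary hitting time]\label{thm:hit}
Let $n=2$, $D_0\in[0,V]$, and $\varepsilon>0$. Then
\[
\E\tau_\varepsilon\le\frac{2(V^2-D_0^2)}{\varepsilon^2}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:relative}, $X_T$ is $X_0$ plus the $2T$ vectors $-\frac12m_tU_1(t)$ and $\frac12m_tU_2(t)$, $t<T$. List them by round and then by agent. Each has mean zero given its predecessors, so they are orthogonal in $L^2$ to one another and to $X_0$. By Pythagoras,
\begin{equation}
V^2\ge\E D_T^2=D_0^2+\tfrac12\,\E\sum_{t<T}m_t^2.\label{eq:pyth}
\end{equation}
Let $T\to\infty$ and use $\varepsilon^2\tau_\varepsilon\le\sum_{t\ge0}m_t^2$.
\end{proof}

The identity in \eqref{eq:pyth} is the summed form of Barel's drift identity, so the saving in this second proof is only the removal of the stopped-drift calculation. Note that \eqref{eq:pyth} also makes $\sum_tm_t^2$ finite almost surely, which forces $m_t\to0$. A reader who does not need the geometric rate can thus obtain both Theorems~4 and~5 of \cite{barel} from this one display.

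\section{General-Swarm Stochastic Stretching}\label{sec:general}
When $n>2$, neighbors can have different step lengths, and an agent's farthest neighbor can change. Neither effect obstructs the projection proof. A change of farthest neighbor only lowers the margin further, and the neighbor's jump averages out whatever its length.

\begin{theorem}[Geometric decay of margins]\label{thm:general}
For every initially connected swarm, every agent $i$, and every $t\ge0$,
\[
\E\sqrt{m_i(t)}\le\left(\tfrac{63}{64}\right)^t\sqrt{m_i(0)}.
\]
\end{theorem}
\begin{proof}
Condition on $\mathcal F_t$. Let $j$ be the farthest neighbor of $i$, with ties broken by index. Let $e$ be the unit vector along $p_i(t)-p_j(t)$, or $(1,0)$ if these points coincide. By Theorem~\ref{thm:edge}, $j$ remains a neighbor of $i$, so
\[
d_i^{\max}(t+1)\ge\langle e,p_i(t+1)-p_j(t+1)\rangle.
\]
Writing $\xi=\frac12\langle e,U_i(t)\rangle$ and using \eqref{eq:update}, we get
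\[
0\le m_i(t+1)\le m_i(t)(1-\xi)+\tfrac12m_j(t)\langle e,U_j(t)\rangle.
\]
Take square roots and average first over $U_j(t)$. The last term has mean zero, so Jensen's inequality yields
\[
\E\bigl[\sqrt{m_i(t+1)}\mid\mathcal F_t\bigr]
\le\sqrt{m_i(t)}\;\E\bigl[\sqrt{1-\xi}\mid\mathcal F_t\bigr].
\]
Given $\mathcal F_t$, the variable $\xi$ is distributed as $\frac12\cos\theta$ with $\theta$ uniform. Its odd moments vanish and its second moment is $1/8$. The fourth derivative of $\sqrt{1-x}$ is negative, so Taylor's theorem gives
\[
\sqrt{1-x}\le1-\frac x2-\frac{x^2}8-\frac{x^3}{16},
\qquad |x|\le\tfrac12.
\]
The last conditional expectation is therefore at most $63/64$. Take expectations and iterate.
\end{proof}

\begin{corollary}[Convergence of the swarm]\label{cor:limit}
Almost surely, an initially connected swarm converges to a connected absorbing configuration. The limit has at least $n/2$ edges of length exactly $V$.
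\end{corollary}
\begin{proof}
Since $m_i(t)\le\sqrt V\sqrt{m_i(t)}$, the total distance traveled by agent $i$ satisfies
\[
\E\sum_{t\ge0}\tfrac12m_i(t)
\le\frac V2\sum_{t\ge0}\left(\tfrac{63}{64}\right)^t=32V.
\]
Almost surely, then, every $p_i(t)$ converges and every $m_i(t)$ tends to zero. Initial edges have length at most $V$ in the limit, so the limit is connected. For each $i$, some agent $j$ is its farthest neighbor in infinitely many rounds. The limiting distance between $i$ and $j$ is consequently $V$. Thus all margins of the limit vanish. Its edges of length $V$ cover all $n$ agents, so there are at least $n/2$ of them, as in \cite[Theorem~3]{barel}.
\end{proof}

\begin{corollary}[Logarithmic hitting time]\label{cor:time}
For an initially connected swarm and $0<\varepsilon\le V$, let $\tau_\varepsilon$ be the first round in which all margins are at most $\varepsilon$. Then
\[
\E\tau_\varepsilon\le64\ln n+32\ln(V/\varepsilon)+65.
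\]
\end{corollary}
\begin{proof}
Put $A=n\sqrt{V/\varepsilon}$. If $\tau_\varepsilon>t$, then $\sum_i\sqrt{m_i(t)/\varepsilon}>1$. Theorem~\ref{thm:general} therefore gives $\Pr(\tau_\varepsilon>t)\le A(63/64)^t$. This bound is at most $1$ at $t_0=\lceil64\ln A\rceil$, because $63/64\le\exp(-1/64)$. Hence
\[
\E\tau_\varepsilon=\sum_{t\ge0}\Pr(\tau_\varepsilon>t)
\le t_0+64\le64\ln A+65.
\]
\end{proof}

\section{Discussion and Limitations}
\subsection{Comparison of the Proofs}
The argument in \cite{barel} is already elementary, and the gain here is in the number of steps. In Theorem~\ref{thm:main}, the linear inequality \eqref{eq:key} and the positivity of a variance replace the quadratic expansion, the evaluation of its moments, and the telescoping sum. The fact that a variable with finite mean is finite replaces Markov's inequality, the Borel--Cantelli lemma, and the intersection over thresholds. No constant has to be computed.

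The multiplicative form also retains more information. The additive drift is quadratic in the margin and becomes weak near the boundary, whereas \eqref{eq:key} is equally effective at every scale. For two initially coincident agents and $\varepsilon=0.03V$, Theorem~\ref{thm:hit} gives about $2222$ rounds and Corollary~\ref{cor:time} gives fewer than $222$. The numerical estimate in \cite{barel} is about $9.5$, so our constants remain far from sharp.

\subsection{Scope of the General-Swarm Results}
Corollary~\ref{cor:limit} concerns a limit and does not assert absorption in finitely many rounds. It does not describe the shape of the limit, and so it does not explain the dependence of final diameter on initial topology observed in \cite{barel}. We do not treat measurement error, asynchronous motion, or collisions.

\section{Conclusion}
Under Barel's rule, the expected square root of each margin shrinks by a fixed factor in every round. For two mutually visible agents, this follows from a single projection and gives almost-sure convergence in a few lines. Averaging over the farthest neighbor's jump extends the argument to every initially connected swarm in the same model. The distribution of the limiting configuration remains to be determined.

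\end{document}
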